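# Tail Tempering: The Extremal Dependence Generated by Gaussian Diffusion Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

Radial tail corrections rescale the largest samples of a diffusion model and keep their directions. We determine the law of those directions. Suppose the target has tail index $\alpha$ and a smooth positive angular density $h$. For DDIM and DDPM samplers with an accurate denoiser, we prove that generated extremes have limiting angular density proportional to $h^\beta$. The exponent is explicit and depends neither on $h$ nor on the dimension.

Down to a probability set by the largest noise level, the generated tail is polynomial with some index $\alpha_Q$, and $\beta=\alpha_Q/\alpha$. Unless $h$ is constant, an error in the tail index therefore forces an error in the extremal dependence, which no monotone radial map removes. For rarer events $\beta$ falls to zero, abruptly for deterministic samplers and along a square-root curve for stochastic ones. The law also yields a repair: matching one scalar, the sampling temperature, recovers the whole angular law from reference radii alone.

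## 1 Introduction

An extreme event has a size and a shape. The damage done by a storm depends on the total rainfall and on which locations receive it together. Multivariate regular variation (MRV) describes the size by a tail index and the shape by a spectral measure, the limiting law of the direction of a large observation (Resnick, 2007).

Cherkaoui, Halconruy and Ocello (2026b) use this decomposition to correct a frozen diffusion model. Their Radial Tail Repair (RTR) matches the radial quantiles of the generated law $Q$ to those of the data law $P$. Assuming that both laws are MRV, they prove that the result has the tail index of $P$ and the spectral measure $H_Q$ of $Q$. The repair is thus complete exactly when $H_Q=H_P$. Their analysis does not identify $H_Q$, which leaves the question:

> *Which extremal dependence does a diffusion sampler generate?*

We answer it for accurate denoisers. The sampler raises the true angular density to a power $\beta$, an effect we call *tail tempering*. The exponent depends on the temperature of the sampler, the amount of noise it injects, and the rarity of the event. The result is uniform in the step sizes, so it covers both coarse and arbitrarily fine grids.

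## 2 Related Work

One line of research studies the *limits of Gaussian noise*. Lipschitz maps cannot turn Gaussian inputs into heavy tails (Jaini et al., 2020), and several diffusion models use heavy-tailed noise instead (Pandey et al., 2025; Shariatian et al., 2025). Closest to our analysis, Hammani and Boyer (2026) prove that exact-score Brownian dynamics with a fixed horizon has light-tailed output. Their power-law targets are asymptotically isotropic, and their tail criteria are radial. The global bounds of Cherkaoui et al. (2026a), Fassina et al. (2026) and Yu and Yu (2026) do not identify the conditional law of events rarer than the error they allow.

A second line *models the angular law separately*. Gupta and Deo (2026) train a generator on the directions of observed exceedances and attach a Pareto radius. Our repair uses the same splice, but it takes directions from the frozen sampler and fits no angular model.

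A third line concerns *temperature*. Rescaling the noise or the score (Dhariwal and Nichol, 2021) does not in general sample a power of the data density (Du et al., 2023; Goyal and Yadav, 2026). We find that a power does emerge for the directions of extremes.

Two ingredients of the proof are familiar in empirical Bayes theory. They are the thresholding behavior of posterior means under sparse heavy-tailed priors (Johnstone and Silverman, 2004) and a logarithmic bound on the score (Jiang and Zhang, 2009).

## 3 Methodology

### 3.1 Targets and samplers

Fix $d\ge2$ and a constant $K\geq 2$, and write $\hat x=x/|x|$. We use a multivariate Hall-type condition.

**(H)** Outside a ball, $P$ has density $h(\hat x)|x|^{-d-\alpha}(1+\eta(x))$. Here $\alpha>0$, the function $h$ is positive and $C^2$ on $\mathbb S^{d-1}$, and $|\eta(x)|+|x||\nabla\eta(x)|\le K|x|^{-\rho}$ for some $\rho>0$.

Finite mixtures of elliptical Student laws satisfy (H). Define the probability measures
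$$H_\beta(d\theta)\propto h(\theta)^\beta\,d\theta .$$
Then $H_1=H_P$, and $H_0$ is uniform.

Let $D_\sigma(x)=\mathbb E[X\mid X+\sigma Z=x]$, where $X\sim P$ and $Z\sim\mathcal N(0,I_d)$ are independent. Take noise levels $\sigma_0<\dots<\sigma_N$, and put $\kappa_k=\sigma_{k-1}/\sigma_k$ and $\delta_k=-\log\kappa_k$. With independent standard Gaussian vectors $G_k$ and a denoiser $\widehat D$, the sampler starts from $x_N=\sqrt v\,\sigma_NG_{N+1}$ and iterates
$$x_{k-1}=\widehat D_{\sigma_k}(x_k)+a_k\kappa_k\big(x_k-\widehat D_{\sigma_k}(x_k)\big)+\sigma_{k-1}\sqrt{v(1-a_k^2)}\,G_k. \tag{1}$$

This is the family of Song et al. (2021) in variance-exploding coordinates, run at *temperature* $v$. DDIM has $a_k=1$, and DDPM (Ho et al., 2020) has $a_k=\kappa_k$.

**(A)** We have $\sigma_0,v\in[1/K,K]$, $\sigma_N\ge2\max(1,\sigma_0)$, $\delta_k\le K$ and $a_k\in[0,1]$. The sampler is either *stochastic*, with $\delta_k/K\le1-a_k^2\le K\delta_k$ for all $k$, or *deterministic*, with $a_k\equiv1$. Finally,
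$$\sup_x|\widehat D_\sigma(x)-D_\sigma(x)|\le K\sigma/\log^2(2+\sigma).$$

A temperature $v\ne1$ need not be deliberate. On a geometric grid, the DDPM update with the forward variance is (1) with $v=\kappa^{-2}$. The DDPM update with its noise prediction multiplied by a gain $\mathsf g$ is (1) with $a=(1-\mathsf g(1-\kappa^2))/\kappa$ and $v=(1-\kappa^2)/(1-a^2)$, provided $a\in[0,1)$. In both examples we take the prior variance to be $v\sigma_N^2$.

Write $Q$ for the law of $x_0$, set $R=|x_0|$ and $\Theta=\hat x_0$, and let $S_P,S_Q$ be the radial survival functions. The total injected noise is measured by
$$\chi=\sigma_N^{-2}\sum_{k=1}^N\sigma_{k-1}^2(1-a_k^2).$$
It is zero for DDIM and close to one for DDPM on a fine grid with large $\sigma_N$.

### 3.2 Repair: match the temperature, then splice

Fix a threshold $u$. From reference radii, estimate the tail index by $\widehat\alpha_P$ and $S_P(u)$ by $\widehat\pi$. From generated radii, estimate the generated tail index by $\widehat\alpha_Q$.

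**Match.** Multiply every Gaussian input of the sampler by $(\widehat\alpha_Q/\widehat\alpha_P)^{1/2}$. Let $\Theta^\star$ be the direction of its output, conditioned on a radius above $u$.

**Splice.** With probability $1-\widehat\pi$, return a draw from the original sampler conditioned on $R\le u$. Otherwise return $uY\Theta^\star$, where $Y$ is an independent $\mathrm{Pareto}(\widehat\alpha_P)$ variable. Call the resulting law $\widehat Q$.

## 4 Theoretical justification

We first identify the generated angular law and then turn to the estimated repair. All proofs are in Appendix B.

### 4.1 Population level: the tempering law

For $p=\mathbb P(R>u)$, define the *depth* $\lambda$ of the event $\{R>u\}$ by
$$p=\sigma_N^{-\lambda\alpha/v}.$$

**Theorem 1 (Tail tempering).** *Assume (H). Take thresholds $u\to\infty$ and a sequence of samplers satisfying (A), all stochastic or all deterministic. Suppose that $v,\chi,\lambda$ converge, and denote their limits by the same letters, with $\lambda\in[0,\infty]$. If $\lambda=\infty$, assume $\widehat D=D$. For deterministic samplers, assume $\lambda\ne1$. Then*
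$$\mathcal L(\Theta\mid R>u)\Longrightarrow H_\beta,\qquad
\beta=\begin{cases}
1/v,&\lambda\le1,\\[1mm]
\dfrac1v\Big(1-\sqrt{\dfrac{\lambda-1}{\chi}}\Big),&1<\lambda<1+\chi,\\[2mm]
0,&\lambda\ge1+\chi .
\end{cases} \tag{2}$$
*If $\lambda\le1$, then also $p=u^{-\alpha/v+o(1)}$. We have $\lambda<1$ whenever $u\le\sigma_N^{1-c}$ for a fixed $c>0$.*

The event $\{R>u\}$ selects the largest fraction $p$ of the samples. Hence (2) is unchanged by any strictly increasing radial map. This applies to population RTR, which sends large $x$ to $S_P^{-1}(S_Q(|x|))\,\hat x$.

**Corollary 2 (Outcome of radial repair).** *Assume (H) and (A).*

1. *Fixed horizon. For any fixed sampler with $\widehat D=D$, RTR produces an MRV law with index $\alpha$ and uniform spectral measure, whatever $h$ is.*
2. *Infinite horizon. Fix $v$ and an infinite schedule $(\sigma_k,a_k)$ with $\sigma_k\to\infty$. The output laws are tight as $N\to\infty$. Every limit point $Q$ satisfies*
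$$S_Q(u)=u^{-\alpha_Q+o(1)},\qquad\alpha_Q=\alpha/v,\qquad\mathcal L_Q(\Theta\mid R>u)\Longrightarrow H_{\alpha_Q/\alpha}.$$
*If $S_Q$ is continuous, RTR produces an MRV law with index $\alpha$ and spectral measure $H_{\alpha_Q/\alpha}$. This measure equals $H_P$ if and only if $\alpha_Q=\alpha$ or $h$ is constant.*

For example, let the data produce extremes ten times more often near one direction than near another. If $\alpha_Q=2\alpha$, the generated ratio is one hundred, both before and after RTR.

### 4.2 Statistical level: consistency of temperature matching

**Corollary 3 (Repair from radii alone).** *Assume (H) and (A), and let $u\to\infty$ with $u\le\sigma_N^{1-c}$. Suppose that $\widehat\alpha_P\to\alpha$, $v\widehat\alpha_Q\to\alpha$ and $\widehat\pi/S_P(u)\to1$ in probability. Then $\widehat Q$ and $Q$ have the same conditional law on $\{|x|\le u\}$. The law $\widehat Q$ is MRV, and its spectral measure converges weakly to $H_P$ in probability. For every $t\ge1$ and every $H_P$-continuity set $A$ of positive measure,*
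$$\frac{\widehat Q(|x|>tu,\ \hat x\in A)}{P(|x|>tu,\ \hat x\in A)}\xrightarrow{\ \mathbb P\ }1 .$$

Three observations help in reading these results.

1. *Data requirements.* The Hill estimator and the empirical exceedance frequency meet the conditions once the expected number of reference exceedances diverges (Cherkaoui et al., 2026b, Appendix B). By Theorem 1, one may take $\widehat\alpha_Q=-\log\widehat p/\log u$, where $\widehat p$ is a simulated frequency with $\widehat p/p\to1$. No reference direction is used.

2. *Noise extends the memory of the sampler.* At $v=1$, DDIM and DDPM both have the right angular law for $p\ge\sigma_N^{-\alpha+c}$. DDIM becomes isotropic as soon as $p\le\sigma_N^{-\alpha-c}$. DDPM on a fine grid retains part of the dependence down to $p=\sigma_N^{-2\alpha}$.

3. *Heuristic origin of the exponent.* At a high noise level the denoiser acts as a switch. It sends $\sigma z$ to nearly zero when $|z|^2/2$ is below roughly $\alpha\log\sigma-\log h(\hat z)$, and otherwise leaves it nearly fixed. A Gaussian of variance $v$ crosses this front with probability roughly $(h\sigma^{-\alpha})^{1/v}$, so the same power acts on the radial and angular factors.

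## 5 Discussion

**Radial–angular independence does not certify the directions.** Both repaired laws in Corollary 2 are MRV. Their radius and direction are therefore asymptotically independent even when the spectral measure is wrong.

**Scope.** The theorem isolates the effects of initialization, discretization, temperature and stochasticity. Assumption (A) requires the denoiser to be accurate in the tail, and we do not claim that training achieves this. The dimension is fixed, and the asymptotic parameter grows only like $\sqrt{\log(1/p)}$, so convergence may be slow. Singular spectral measures and the critical depth $\lambda=1$ of deterministic samplers are not covered.

## 6 Conclusion

Gaussian diffusion samplers with accurate denoisers distort extremal dependence along the one-parameter family $h^\beta$. In the polynomial range, $\beta$ is the ratio of the generated and true tail indices. Correcting that index at the output leaves the distortion in place, while correcting it through the input noise removes it.

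## References

- Adler, R. and Taylor, J. (2007). *Random Fields and Geometry*. Springer.
- Cherkaoui, H., Halconruy, H. and Ocello, A. (2026a). Do heavy tails help diffusion? arXiv:2605.13175.
- Cherkaoui, H., Halconruy, H. and Ocello, A. (2026b). Radial Tail Repair: post-training correction for diffusion and flow models. arXiv:2610.16851.
- Dhariwal, P. and Nichol, A. (2021). Diffusion models beat GANs on image synthesis. *NeurIPS*.
- Du, Y. et al. (2023). Reduce, reuse, recycle: compositional generation with energy-based diffusion models and MCMC. *ICML*.
- Fassina, T., Cardoso, G., Le Corff, S. and Romary, T. (2026). Generalizing score-based generative models for heavy-tailed distributions. arXiv:2603.00772.
- Goyal, K. and Yadav, S. (2026). Tempering does not commute with diffusion. arXiv:2611.41505.
- Gupta, M. and Deo, A. (2026). An extreme value perspective on learning stress laws. arXiv:2607.10700.
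- Hammani, I. and Boyer, C. (2026). From global to tail convergence: dynamics of α-stable score-based generative models. arXiv:2610.19773.
- Ho, J., Jain, A. and Abbeel, P. (2020). Denoising diffusion probabilistic models. *NeurIPS*.
- Jaini, P., Kobyzev, I., Yu, Y. and Brubaker, M. (2020). Tails of Lipschitz triangular flows. *ICML*.
- Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* 37.
- Johnstone, I. and Silverman, B. (2004). Needles and straw in haystacks. *Ann. Statist.* 32.
- Pandey, K. et al. (2025). Heavy-tailed diffusion models. *ICLR*.
- Resnick, S. (2007). *Heavy-Tail Phenomena*. Springer.
- Shariatian, D., Simsekli, U. and Durmus, A. (2025). Heavy-tailed diffusion with denoising Lévy probabilistic models. *ICLR*.
- Song, J., Meng, C. and Ermon, S. (2021). Denoising diffusion implicit models. *ICLR*.
- Yu, Y. and Yu, L. (2026). Diffusion models with heavy-tailed targets. arXiv:2601.06715.

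---

# Supplementary Materials

## A Notation

The sequence index is suppressed, and the constants $C,c>0$ do not depend on it. Write $G=(G_1,\dots,G_{N+1})$. For $e\in\mathbb R^{N+1}$ and $\theta\in\mathbb R^d$, put $\langle e,G\rangle=\sum_je_jG_j\in\mathbb R^d$ and $e\otimes\theta=(e_j\theta)_j$.

| Symbol | Meaning |
|---|---|
| $r_\sigma,\ r_k$ | $\sqrt{2\alpha\log\sigma}$ and $r_{\sigma_k}$ |
| $z_k,\ F_\sigma(z)$ | $x_k/\sigma_k$ and $\widehat D_\sigma(\sigma z)/\sigma$ |
| $s_k,\ n_k$ | $\sqrt{v(1-a_k^2)}$ and $\sigma_{k-1}s_kG_k$ |
| $c_k,\ \gamma_k$ | $\kappa_k^{-1}-a_k$ and $1-a_k\kappa_k$ |

The update (1) can be written in two ways:
$$z_{k-1}=a_kz_k+c_kF_{\sigma_k}(z_k)+s_kG_k,\qquad x_{k-1}=x_k+\gamma_k(\widehat D_{\sigma_k}(x_k)-x_k)+n_k. \tag{3}$$
By (A), $c_k\asymp\delta_k$, $s_k^2\le C\delta_k$ and $\gamma_k\sigma_k\le C(\sigma_k-\sigma_{k-1})$. Stochastic samplers have $\chi\asymp1$.

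## B Theoretical analysis

We show that a typical exceedance comes from noise aligned with a single direction. Rotating this noise and slightly dilating its low-frequency part gives an exceedance in another direction. The Gaussian cost of this transformation identifies the angular law.

### B.1 Background: the denoiser

Put $\mathsf h(z)=h(\hat z)|z|^{-d-\alpha}$, so that $\langle z,\nabla\log\mathsf h(z)\rangle=-(\alpha+d)$.

**Lemma 1 (Denoiser).**

*(i) For $\sigma\ge1/K$, $|\widehat D_\sigma(x)-x|\le C\sigma\sqrt{\log(2+|x|)}$.*

*(ii) For large $\sigma$ and $r=r_\sigma$, we have $F_\sigma(z)=Wz+f$ with $W=w\,(1-(\alpha+d)|z|^{-2})$. Here $w=W=0$ for $|z|<r/2$, and $w=1$ for $|z|>2r$. In between, uniformly as $\sigma\to\infty$,*
$$\log\frac w{1-w}=\frac{|z|^2-r^2}2+\log\mathsf h(z)+\frac d2\log2\pi+o(1). \tag{4}$$
*For all $z$,*
$$|f|\le Cwr^{-1}+Cr^{-4},\qquad|\langle f,\hat z\rangle|\le Cwr^{-2}+Cr^{-4}. \tag{5}$$

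*(iii) If $\widehat D=D$, $\sigma\ge1/K$ and $|z|^2/\log(2+\sigma)\to\infty$, then $|z|(F_\sigma(z)-z)-\nabla\log\mathsf h(\hat z)\to0$.*

*Proof.* The error allowed in (A) is absorbed in (i) and (5), so take $\widehat D=D$. Then $F_\sigma(z)$ is the mean of $\xi=X/\sigma$ under the weight $\varphi(z-\xi)$, where $\varphi$ is the standard Gaussian density.

(i) By Jensen's inequality, $\exp(|F_\sigma(z)-z|^2/2)\le1/\mathbb Ee^{-|z-\xi|^2/2}$. By (H), some unit ball within bounded distance of $x=\sigma z$ has $P$-mass at least $c(2+|x|)^{-d-\alpha}$. This bounds the expectation from below and proves (i).

(ii) On $\{|\xi|>r^{-6}\}$, the density of $\xi$ is $\sigma^{-\alpha}\mathsf h(\xi)(1+O(\sigma^{-\rho/2}))$. For $|z|\le2r$, the core $\{|\xi|\le r^{-6}\}$ has weight $\varphi(z)(1+o(1))$ and contributes $O(r^{-6})$ to the mean.

If $|z|<r/2$, the complement of the core has weight and first moment at most $\sigma^{-\alpha}r^C$. This is negligible because $\varphi(z)\ge c\sigma^{-\alpha/4}$.

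If $|z|\ge r/2$, expand $\mathsf h$ to second order around $z$. The outer region $\{|\xi|>|z|/16\}$ has weight $\sigma^{-\alpha}\mathsf h(z)(1+O(r^{-2}))$ and conditional mean $z+\nabla\log\mathsf h(z)+O(r^{-2})$.

For $r/2\le|z|\le2r$, the region between the core and the outer region has weight at most $\varphi(z)e^{|z|^2/16}\sigma^{-\alpha}r^C\le\varphi(z)\sigma^{-\alpha/2}r^C$. Taking $w$ to be the posterior probability of the outer region gives (4) and (5).

For $|z|>2r$, the outer region has weight at least $ce^{-|z|^2/8}|z|^{-d-\alpha}$, and its complement has weight at most $e^{-0.4|z|^2}$. We may therefore take $w=1$.

(iii) The region $|\xi-z|>|z|/2$ has weight and centered first moment at most $|z|e^{-|z|^2/8}=o(\sigma^{-\alpha}\mathsf h(z)/|z|)$. For $|y|\le|z|/2$, (H) shows that the ratio of the densities of $\xi$ at $z+y$ and $z$ is $1+O(|y|/|z|)$. For bounded $y$, this ratio is $1+(\langle\nabla\log\mathsf h(\hat z),y\rangle+o(1))/|z|$. Dominated convergence concludes. ∎

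With $C_0=\alpha+d+2$ and $r=r_\sigma$, part (ii) implies
$$\begin{aligned}
\langle F_\sigma(z),\hat z\rangle&\ge-Cr^{-4}&&\text{for all }z\neq0,\\
|F_\sigma(z)|&\le Cr^{-4}&&\text{if }|z|\le r-8(\log r)/r,\\
|F_\sigma(z)-z|&\le C/r&&\text{if }|z|\ge r+C_0(\log r)/r.
\end{aligned} \tag{6}$$

### B.2 Setting and auxiliary quantities

Let $\sigma_u$ solve $\sigma r_\sigma=u$, and set
$$\sigma_*=\min(\sigma_u,\sigma_N),\qquad r=r_{\sigma_*},\qquad U=u/\sigma_*\ge r .$$
If $U>r$, then $\sigma_*=\sigma_N$. It suffices to argue along subsequences, so assume $U/r\to t\in[1,\infty]$.

**Until the last step of B.4 we take $t<\infty$**, which forces $r\to\infty$. Define
$$\mu=\max\Big(r,\frac U{1+\chi}\Big),\qquad\nu=\frac{U-\mu}{v\chi},\qquad2I=\frac{\mu^2}v+v\chi\nu^2,\qquad b_j=\frac{\sigma_{j-1}s_j}{\sigma_*},$$
with $\nu=0$ for deterministic samplers. Note that $I\asymp r^2$.

**The window.** Let $k_-$ be the largest index with $\sigma_k\le\sigma_*r^{-10}$. Let $k_+$ be the smallest index with $\sigma_k\ge\sigma_*r^L$, or $N$ if there is none. The constant $L$ is fixed in Lemma 3. On the *window* $k_-\le k\le k_+$ we have $r_k^2=r^2+O(\log r)$ and $\sum\delta_k=O(\log r)$.

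The steps below the window barely move the sample. If $\max_j|\sum_{j<i\le k_-}n_i|\le2\sigma_{k_-}r^2$, then
$$|x_0-x_{k_-}|\le r^{-7}(\sigma_*+|x_{k_-}|). \tag{7}$$
Indeed, let $B=\max_{j\le k_-}|x_j-x_{k_-}|$. Lemma 1(i) and the bound $\sqrt{\log(2+y)}\le Cr+y/\sigma_*$ give $B\le C\sigma_*r^{-8}+Cr^{-10}(|x_{k_-}|+B)$.

**The linear chain.** Let $y_N=z_N$ and $y_{k-1}=a_ky_k+s_kG_k$. Then $y_k=\sqrt v\langle e_k,G\rangle$ for a unit vector $e_k\ge0$ supported on $\{j>k\}$. Moreover, $|e_j-e_k|^2\le C|\log(\sigma_j/\sigma_k)|$.

We say that *contact* occurs at $k\ge k_-$ if $|y_k|\ge r_k-20(\log r)/r$. Since $\sum_{j>k_-}\delta_jr_j^{-4}\le Cr^{-2}$, downward induction with (6) shows that, for $k\geq k_-$,
$$|y_j|\le r_j-10(\log r)/r\ \text{ for all }j>k\quad\Longrightarrow\quad|z_k-y_k|\le Cr^{-2}. \tag{8}$$

**The low-frequency noise.** Let $J=\{j>k_-:\sigma_j\le\sigma_*/C_1\}$, where the large constant $C_1$ is fixed in Lemma 6. Let $b^J$ be the restriction of $b$ to $J$. For stochastic samplers, $|b^J|\asymp1$.

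Cut the range of $\log\sigma_k$ over the window into intervals of length $1/r$, and select one index from each nonempty interval. Let $\Pi$ be the orthogonal projection of $\mathbb R^{N+1}$ onto the span of the selected $e_k$, of $e_{k_+}$ and of $b^J$. Its rank is $O(r\log r)$. Put
$$\bar G=\Pi G,\qquad\zeta_k=\sqrt v\langle e_k,G-\bar G\rangle,\qquad\bar z_k=z_k-\zeta_k .$$

The *good event* $\mathcal G$ is defined by four conditions:

- **(G1)** there is no contact at any $k$ with $\sigma_k\ge\sigma_*r^L$;
- **(G2)** $|\zeta_k|\le r^{2/3}$ throughout the window;
- **(G3)** $|\bar G|^2\le2I+r^{5/3}$;
- **(G4)** $\max_j|\sum_{j<i\le k_-}n_i|\le\sigma_{k_-}r^2$.

Let $w_k,W_k,f_k$ be the quantities of Lemma 1 at $(\sigma_k,z_k)$, and let $M_k=a_k+c_kW_k\in[a_k,1/\kappa_k]$. In the window,
$$\bar z_{k-1}=M_k\bar z_k+s_k\bar G_k+c_k(W_k\zeta_k+f_k). \tag{9}$$
On $\mathcal G$, unrolling (9) from a window level $k$ gives
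$$x_{k_-}=\phi\,\sigma_k\bar z_k+\sigma_*\sum_{k_-<j\le k}\phi_jb_j\bar G_j+O(\sigma_kr^{2/3}),\qquad\phi,\phi_j\in[0,1]. \tag{10}$$
We also have $\sigma_*^2\sum_{j\le k}b_j^2\le C\sigma_k^2$.

### B.3 Technical lemmas

Lemmas 2 and 3 show that exceedances typically lie in $\mathcal G$. Lemmas 4 and 5 describe their noise and their path. Lemma 6 moves them from one direction to another.

**Lemma 2 (Lower bound).** *We have $p\ge e^{-I-Cr}$. If $\sigma_N\ge2\sigma_*$, then $p\ge r^{-C}e^{-r^2/2v}$, with $C$ independent of $L$.*

*Proof.* The hypothesis of (7) has probability $1-o(1)$ and is independent of the noise used above $k_-$. It therefore suffices to bound the probability that $|x_{k_-}|\ge u+\sigma_*$.

*Case $\sigma_N\ge2\sigma_*$.* Here $U=r$ and $I=r^2/2v$. Let $k$ be the smallest index with $\sigma_k\ge2\sigma_*$.

The variable $|m+sZ|$ is $1$-Lipschitz in $m$ and stochastically increasing in $|m|$. By induction and the first line of (6), $|z_k|$ stochastically dominates $|y_k|-Cr^{-2}$. Hence $|z_k|\ge r_k+3C_0(\log r)/r$ with probability at least $r^{-C}e^{-I}$.

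Condition on such a $z_k$, and put $\theta=\hat z_k$. The Gaussian walk $\sum_{j<i\le k}\langle n_i,\theta\rangle$ has variance at most $C\sigma_k(\sigma_k-\sigma_j)$. By the exponential martingale inequality, with probability at least $1/2$ it stays above $-C\sigma_k/r-r(\sigma_k-\sigma_j)/4$ for all $j$. On this event, induction with (3) and the last line of (6) gives, for $k_-\le j\le k$,
$$\langle x_j,\theta\rangle\ge\sigma_k(|z_k|-C/r)-r(\sigma_k-\sigma_j)/3\ge\sigma_j(|z_k|-C/r).$$
Thus $|x_{k_-}|\ge(4/3-o(1))u$.

*Case $\sigma_N<2\sigma_*$.* Given $z_N$, put $\theta=\hat z_N$ and consider the walk $\sigma_*^{-1}\sum_{j<i\le N}\langle n_i,\theta\rangle$ down to $j=k_-$. Its total variance is bounded, and equals $v\chi-O(r^{-20})$ when $U>\mu$. Its endpoint and bridge are independent. So, with probability at least $e^{-v\chi\nu^2/2-Cr}$, it stays above a constant $-C'$ and ends at or above $U-\mu$.

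The event $|z_N|\ge\mu+C'+4$ has probability at least $e^{-\mu^2/2v-Cr}$. On the intersection of the two events, induction with (6) shows that $|z_j|\ge r_j+1$ down to $k_-$ and that the total drift is $O(\sigma_N/r)$. Hence $|x_{k_-}|\ge u+\sigma_*$. ∎

**Lemma 3 (Good event).** *For $L$ large enough, $\mathbb P(\mathcal G^c)=o(p)$.*

*Proof.* Consider a set of indices whose $\log\sigma_k$ lie in an interval of length $\ell\le1$, and fix one of them, $k'$. Dudley's entropy bound and the Borell–TIS inequality (Adler and Taylor, 2007, Theorems 1.3.3 and 2.1.1) give, for any orthogonal projection $\Pi'$,
$$\mathbb P\Big(\max_k|\langle\Pi'(e_k-e_{k'}),G\rangle|>y\Big)\le Ce^{-cy^2/\ell}. \tag{11}$$

So (G2) fails with probability at most $e^{-cr^{7/3}}$. By Lévy's maximal inequality, (G4) fails with probability at most $e^{-cr^4}$.

The variable $|\bar G|^2$ is chi-square with $m=O(r\log r)$ degrees of freedom. Therefore
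$$\mathbb P(|\bar G|^2\ge y)\le(ey/m)^{m/2}e^{-y/2},\qquad y\ge m. \tag{12}$$
So (G3) fails with probability at most $e^{-I-r^{5/3}/3}$. All three bounds are $o(p)$ by Lemma 2.

Condition (G1) is vacuous unless $\sigma_N\ge2\sigma_*$. In that case, cut the log-levels above $\log(\sigma_*r^L)$ into unit intervals indexed by $i\ge0$. On interval $i$ we have $r_k\ge\varrho_i$, where $\varrho_i^2=r^2+2\alpha(L\log r+i)$.

Split this interval into $\lceil\varrho_i^6\rceil$ pieces, and use (11) to bound the oscillation of $y_k$ on each piece by $1/r$. Contact in the interval then has probability at most
$$C\varrho_i^{6+d}\exp\big(-(\varrho_i-21(\log r)/r)^2/2v\big).$$
The square in the exponent is at least $r^2-42\log r+(\varrho_i^2-r^2)/2$. The sum over $i$ is therefore at most $r^{C-cL}e^{-r^2/2v}$, with $C,c$ independent of $L$. This is $o(p)$ for large $L$. ∎

**Lemma 4 (Aligned noise).** *On $\mathcal G\cap\{R>u\}$, there are a unit vector $\theta$ and $g\in[0,\infty)^{N+1}$ such that, uniformly,*
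$$|\bar G-g\otimes\theta|\le Cr^{0.9},\qquad|g|^2=2I+o(r^2),\qquad\langle b^J,g\rangle=\nu|b^J|^2+o(r).$$

*Proof.* Without contact, (7) and (8) would give $R<u$. Let $\tau\le k_+$ be the largest contact index. Put $\bar y=\sqrt v\langle e_\tau,\bar G\rangle$ and $A=|\bar y|$. Then $A\ge r-2r^{2/3}$ and $\bar z_\tau=\bar y+O(r^{-2})$.

*Deterministic samplers.* Only the last block of $\bar G$ is nonzero, so $\bar G=g\otimes\theta$ with $|g|^2=A^2/v$. If $U>r$, then (7) and (10) give $A\ge U-o(r)$. Together with (G3), this proves the claim.

*Stochastic samplers with $U\le r+r^{0.9}$.* Here $\nu=O(r^{0.9})$ and $2I=r^2/v+O(r^{1.8})$. Take $\theta=\bar y/A$ and $g=Ae_\tau/\sqrt v$. Then
$$|\bar G-g\otimes\theta|^2=|\bar G|^2-A^2/v\le Cr^{1.8}.$$
By (7) and (10), $R\le(1+o(1))\sigma_\tau r+o(\sigma_*)$. Hence $\sigma_\tau\ge\sigma_*/2$, and $g$ vanishes on $J$.

*Stochastic samplers with $U>r+r^{0.9}$.* Here $\sigma_*=\sigma_N$, $\sum_{j\le N}b_j^2=v\chi$ and $\nu\ge cr^{0.9}$. Take $\theta=\Theta$, and set $\varsigma=\sigma_\tau/\sigma_N$, $A'=\langle\bar y,\theta\rangle_+$ and $q_j=\langle\bar G_j,\theta\rangle_+$. Projecting (10) on $\theta$ gives
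$$\varsigma A'+\sum_{j\le\tau}b_jq_j\ge U-Cr^{2/3}.$$

The number $\nu'=\mu/v-\nu$ is nonnegative and vanishes unless $\mu=r$. Thus $\nu'A\ge\nu'\mu-Cr^{5/3}$. Complete the squares, and use these two inequalities together with $U=\mu+v\chi\nu$. This gives
$$\begin{aligned}
|\bar G|^2\ge{}&2I-Cr^{5/3}+\big|\bar G_{>\tau}-e_\tau\otimes\bar y/\sqrt v\big|^2+(A-\mu)^2/v\\
&+\sum_{j\le\tau}\big(|\bar G_j-q_j\theta|^2+(q_j-\nu b_j)^2\big)+2\nu(A-\varsigma A').
\end{aligned}$$

By (G3), each of the last four terms is $O(r^{5/3})$. In particular $A-\varsigma A'\le r^{0.8}$. It follows that $1-\varsigma\le Cr^{-0.2}$ and $|\bar y-A\theta|^2=2A(A-A')\le Cr^{1.8}$.

Also, $|e_\tau-e_N|^2+\sum_{\tau<j\le N}b_j^2\le C(1-\varsigma)$. The claim follows with $g_{N+1}=\mu/\sqrt v$ and $g_j=\nu b_j$ for $j\le N$. ∎

For window indices $k\le j$, let $\Phi_{k,j}=\prod_{k<i\le j}M_i$ and $\Phi_k=\max_j\Phi_{k,j}$.

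**Lemma 5 (Straight path).** *Suppose that (9) holds with $|\zeta_k|\le r^{2/3}$. Suppose also that $|\bar G-g\otimes\theta|\le Cr^{0.9}$ with $g\ge0$, and that $\bar z_{k_+}=\sqrt v\langle e_{k_+},\bar G\rangle+O(r^{-2})$. Then every window index with $|z_k|\ge r/3$ satisfies*
$$\Phi_k\le4|z_k|/r,\qquad|\hat z_k-\theta|\le Cr^{-0.09}.$$

*Proof.* In (9), each step multiplies by $M_k\ge0$, adds $s_kg_k\theta$, and adds an error. By Cauchy–Schwarz and $\sum\delta_k=O(\log r)$, the norms of these errors and the initial distance to $\mathbb R_+\theta$ sum to at most $r^{0.91}$. Hence
$$\operatorname{dist}(z_k,\mathbb R_+\theta)\le2\Phi_kr^{0.91}.$$

It remains to prove $\Phi_k\le\max(1,4|z_k|/r)$, which we do by downward induction. If $\Phi_k>1$, let $j>k$ be the smallest maximizing index. Then $M_j>1$, so $W_j>0$ and $|z_j|\ge r_j/2$. The induction hypothesis and the display give $\langle\bar z_j,\theta\rangle\ge r/3$. Unrolling (9) from $j$ yields $\langle\bar z_k,\theta\rangle\ge\Phi_k(r/3-r^{0.91})$, and so $|z_k|\ge\Phi_kr/4$. ∎

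We now define the transformation. For deterministic samplers we need only two regimes: **(D1)** $\sigma_N\ge\sigma_*r^L$, and **(D2)** $t>1$.

Fix $\varepsilon\in(0,1)$, an orthogonal matrix $\Omega$ and a unit vector $\theta_0$. Put
$$\Delta=\log\frac{h(\theta_0)}{h(\Omega\theta_0)}+2\varepsilon,\qquad\omega=1+\frac\Delta{r^2},\qquad\Gamma=\frac{\Delta U}r-2\varepsilon,\qquad\psi=-\frac{\Gamma\,b^J}{r|b^J|^2}.$$
For deterministic samplers take $\psi=0$. In (D2) take $\Delta=\varepsilon$ instead. With $\Omega$ acting on each block, define
$$\mathcal TG=\Omega\big(G+(\omega-1)\bar G+\psi\otimes\theta_0\big).$$
The dilation by $\omega$ compensates for the change in $h$. The shift by $\psi$ cancels most of the dilation's effect on the output radius.

**Lemma 6 (Transport of exceedances).** *There is $\varepsilon'>0$, independent of $\theta_0$ and $\Omega$, with the following property. Eventually, every $G\in\mathcal G$ with $R>u$ and $|\Theta-\theta_0|\le\varepsilon'$ satisfies*
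$$R(\mathcal TG)>u,\qquad\Theta(\mathcal TG)=\Omega\,\Theta(G)+o(1),$$
*where the error is uniform in $G$.*

*Proof.* Take $g,\theta$ from Lemma 4. By (8), Lemma 5 applies, and with (7) it gives $\Theta=\theta+o(1)$. Choose $\varepsilon'$ small enough that $|\Gamma|(1-\langle\theta_0,\theta\rangle)\le\varepsilon$ and, except in (D2),
$$\Delta+\log h(\Omega\theta)-\log h(\theta)\ge\varepsilon. \tag{13}$$

By (7), (10) and (G3), $R\le(1+o(1))|x_k|+C\sigma_kr+o(\sigma_*)$. We can therefore fix $C_1$ so that
$$|x_k|\ge u/2\quad\text{and}\quad|z_k|\ge3r\qquad\text{for }k\in J\cup\{k_-\}. \tag{14}$$

Primes denote the trajectory driven by $\mathcal TG$ and rotated back by $\Omega^{-1}$. Its denoiser satisfies Lemma 1 with $h\circ\Omega$ in place of $h$. Its noise differs from $G$ by $O(1/r)$ in norm, so (7) still applies, and so does (8) at $k_+$.

This trajectory obeys (9) with the same $\zeta$ and with $\omega\bar G+\psi\otimes\theta_0$ in place of $\bar G$. Lemma 5 thus applies to it with the same $\theta$. The claim about directions will follow once we show $R'>u$.

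*Step 1: the difference equation.* Let $V_k=\bar z_k'-\omega\bar z_k$. Then $V_{k_+}=O(r^{-2})$, and
$$V_{k-1}=M_kV_k+c_k(W_k'-W_k)z_k'+c_k\big[(1-\omega)W_k\zeta_k+f_k'-\omega f_k\big]+s_k\psi_k\theta_0 .$$
We prove by downward induction that, in the window,
$$(W_k-W_k')_+|z_k'|\le r^{-2}. \tag{15}$$

Suppose that (15) holds above $k$ and that $|z_k|\ge r/3$. Unroll the difference equation and project on $\hat z_k$.

By Lemma 5, $\hat z_j=\hat z_k+O(r^{-0.09})$ whenever $w_j>0$, and $\hat z_j'=\hat z_k+O(r^{-0.09})$ whenever $w_j'>0$. Hence each term with $W_j'>W_j$ has positive projection. By (5), the projection of the square bracket is $O(r^{-1.09})$. Using $\Phi_k\le4|z_k|/r$ and $\sum\delta_j=O(\log r)$, we obtain
$$|z_k'|\ge(\omega-r^{-2.05})|z_k|+\sum_{k<j\le k_+}\Phi_{k,j-1}\Big[\tfrac12c_j(W_j'-W_j)_+|z_j'|+s_j\psi_j\langle\theta_0,\hat z_k\rangle\Big]. \tag{16}$$

The $\psi$ terms occur only for $k\in J\cup\{k_-\}$. Since $\Phi_{k,j-1}s_j\le\sigma_*b_j/\sigma_k$, their sum is $O(|z_k|/r^2)$ by (14). In all cases, therefore, $|z_k'|\ge(1-Cr^{-2})|z_k|$.

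*Step 2: closing the induction.* If $|z_k|\le r_k-1$, then $W_k\le e^{-cr}$. Either $|z_k'|\le r_k+1$ or $W_k'>W_k$, and (15) holds in both cases.

If $|z_k|>r_k-1$, Step 1 and the definition of $W$ give
$$(W_k-W_k')_+|z_k'|\le(w_k-w_k')_+|z_k'|+Cr^{-3}.$$
When $|z_k'|\ge r_k+1$, the first term is at most $(1-w_k')|z_k'|\le e^{-cr}$.

Otherwise both norms are $r+O(1)$, so $k\notin J\cup\{k_-\}$. Then (4), (13) and (16) give
$$\log\frac{w_k'}{1-w_k'}-\log\frac{w_k}{1-w_k}\ge\varepsilon-o(1), \tag{17}$$
so $w_k'\ge w_k$. This last case cannot arise in (D2), where (10) gives $|z_k|\ge(t-o(1))r$ throughout the window. Thus (15) holds.

*Step 3: stochastic samplers and (D2).* For $i\in J$ we have $\kappa_iM_i=1-O(\delta_i/r^2)$. Hence $\sigma_{k_-}\Phi_{k_-,j-1}s_j=(1+o(1))\sigma_*b_j$ for $j\in J$. For stochastic samplers, (16) and (7) yield
$$R'\ge R\Big(1+\frac{\Delta-o(1)}{r^2}\Big)-\frac{\sigma_*}r\big(\Gamma\langle\theta_0,\theta\rangle+o(1)\big)\ge u+\frac{\sigma_*}r(\varepsilon-o(1))>u .$$
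In (D2) the same argument applies with no $\Gamma$ term and with $\Delta=\varepsilon$.

*Step 4: the regime (D1).* Here we use the positive terms in (16). We have $M_j\ge1$, and the chain $y_j$ is constant. Since contact occurs, (6) gives $|z_j|\ge r-o(1)$ throughout the window.

Unrolling (9) shows that $|z_{k_-}|\le\Phi_{k_-,j}(|z_j|+o(1))\le C\Phi_{k_-,j-1}|z_j'|$. Therefore
$$R'/R\ge1-Cr^{-2}+c\sum_j\delta_j(W_j'-W_j)_+ .$$

Let $j_*$ be the largest window index with $w_{j_*}\ge1/2$. It exists because $w_{k_-}=1$. By (G1), $w_{k_+}\to0$. For $j>j_*$, either $W_j'=1-o(1)$ or (17) holds, so $W_j'-W_j\ge c_\varepsilon w_j$. It remains to show that
$$r^2\sum_{j_*<j\le k_+}\delta_jw_j\to\infty .$$

Suppose this quantity is bounded along a subsequence. Since $|z_{j-1}-z_j|\le C\delta_j(rw_j+r^{-4})$ for $j>j_*$, the points $z_j$ with $j_*\le j\le k_+$ differ by $O(1/r)$. By (4),
$$\log\frac{w_j}{1-w_j}\ge-\alpha\log\frac{\sigma_j}{\sigma_{j_*}}-C .$$
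Taking $j=k_+$ shows that $\sigma_{k_+}/\sigma_{j_*}\to\infty$. The indices $j>j_*$ with $\log(\sigma_j/\sigma_{j_*})\le K+1$ then have $w_j\ge c$ and $\sum\delta_j\ge1$. This contradicts boundedness, so $R'>R$ eventually. ∎

### B.4 Proof of Theorem 1

*Radial rate.* Lemmas 2–4 and (12) give
$$\log(1/p)=I+o(r^2). \tag{18}$$
Pass to a subsequence on which either $U=r$ always or $U>r$ always.

If $U=r$, then $I=(\alpha/v)\log\sigma_*$ and $\log\sigma_*\sim\log u$. Hence $\lambda=\lim\log u/\log\sigma_N\le1$. This case includes $u\le\sigma_N^{1-c}$.

If $U>r$, then $\lambda=\lim2vI/r^2$. For stochastic samplers this equals $1+(t-1)^2/\chi$ when $t\le1+\chi$, and $t^2/(1+\chi)$ otherwise. For deterministic samplers it equals $t^2$.

These formulas prove the radial claims. They also show that a deterministic sampler is in (D1) if $\lambda<1$ and in (D2) if $\lambda>1$. Outside (D2), they identify the exponent in (2) as
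$$\beta=\lim\frac{\mu(\mu/v-\nu)}{r^2}=\lim\frac{2I-\nu U}{r^2}.$$

*Gaussian cost.* The map $\mathcal T$ is an affine bijection with Jacobian $\omega^{d\operatorname{rank}\Pi}=1+o(1)$. The vector $\psi$ lies in the range of $\Pi$. On the event of Lemma 6, Lemma 4 therefore gives
$$\frac{|\mathcal TG|^2-|G|^2}2=\frac{2I\Delta}{r^2}-\frac{\Gamma\nu}r\langle\theta_0,\theta\rangle+o(1)=\beta\log\frac{h(\theta_0)}{h(\Omega\theta_0)}+O(\varepsilon)+o(1).$$
This also holds in (D2), where $\beta=0$. Consequently, every measurable subset $B$ of that event eventually satisfies
$$\mathbb P(\mathcal TB)\ge e^{-C\varepsilon}\Big(\frac{h(\Omega\theta_0)}{h(\theta_0)}\Big)^\beta\,\mathbb P(B).$$

*Angular limit.* Let $\mathfrak m$ be a weak limit point of $\mathcal L(\Theta\mid R>u)$, and put $\tilde{\mathfrak m}=h^{-\beta}\mathfrak m$. Shrink $\varepsilon'$ so that $\log h$ varies by at most $\varepsilon$ on every cap of radius $\varepsilon'$.

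Let $A$ be a closed set within distance $\varepsilon'/2$ of $\theta_0$. Apply the last inequality to the exceedances in $\mathcal G$ whose direction lies in a small open neighborhood of $A$. Use Lemmas 3 and 6 and the portmanteau theorem, and then shrink the neighborhood. This gives
$$\tilde{\mathfrak m}(\Omega A)\ge e^{-C\varepsilon}\tilde{\mathfrak m}(A).$$

By inner regularity and a finite partition of the sphere, the inequality extends to all Borel sets. Let $\varepsilon\to0$, and apply the result to $\Omega^{-1}$ as well. The measure $\tilde{\mathfrak m}$ is then rotation invariant, so $\mathfrak m=H_\beta$.

*The case $t=\infty$.* Now $\sigma_*=\sigma_N$ and $U^2/\log(2+\sigma_N)\to\infty$. Let $Y_k=x_N+\sum_{k<j\le N}n_j$. This is an isotropic Gaussian walk with coordinate variance $\Sigma_k\asymp\sigma_N^2$.

By Lemma 1(i), $\max_k|x_k-Y_k|=o(u)$ on the event $\{\max_k|Y_k|\le2u\}$. Lévy's inequality bounds the probability of its complement by $2\mathbb P(|Y_0|>2u)$. Hence $\log(1/p)\sim u^2/2\Sigma_0$. It follows that $\lambda=\infty$, so $\widehat D=D$ by assumption.

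The bridge $Y_k-(\Sigma_k/\Sigma_0)Y_0$ is independent of $Y_0$. Its maximum norm exceeds $\varepsilon u$ with probability at most $Ce^{-c\varepsilon^2U^2}$. Letting $\varepsilon\to0$ slowly, we obtain an event $\mathcal F$ on which, uniformly in $k$,
$$x_k=(\Sigma_k/\Sigma_0)\,u\,\hat Y_0+o(u).$$
This event has conditional probability $1-o(1)$ given $R>u$, and also given $|Y_0|>u+O(\sigma_N^2/u)$.

On $\mathcal F$, Lemma 1(iii) and (3) give $\Theta=\hat Y_0+o(1)$ and
$$R=|Y_0|-(\Lambda+o(1))\frac{\sigma_N^2}u,\qquad\Lambda=(\alpha+d)\sum_k\gamma_k\frac{\sigma_k^2\,\Sigma_0}{\sigma_N^2\,\Sigma_k}=O(1).$$
The number $\Lambda$ is deterministic. Moving the threshold by $o(\sigma_N^2/u)$ changes the Gaussian tail of $|Y_0|$ by a factor $1+o(1)$.

So $\{R>u\}$ differs from $\{|Y_0|>u+\Lambda\sigma_N^2/u\}$ by an event of probability $o(p)$. Given the latter event, $\hat Y_0$ is uniform. The angular limit is therefore $H_0$. ∎

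### B.5 Proofs of Corollaries 2 and 3

*Corollary 2.* Suppose that $S_Q$ is continuous and positive, and that $\mathcal L_Q(\Theta\mid R>u)\Rightarrow H$. For large $y$, the repaired radius exceeds $y$ exactly when $R>u(y)$, up to a null set. Here $S_Q(u(y))=S_P(y)$ and $u(y)\to\infty$. The repaired law thus has radial tail $S_P$ and angular limit $H$. It is therefore MRV with index $\alpha$ and spectral measure $H$.

For a fixed sampler, $u\to\infty$ gives $\lambda\to\infty$, so $H=H_0$. The function $S_Q$ is continuous in the stochastic case because $x_0$ has a density. In the deterministic case it is continuous because $|x_0|^2$ is a nonconstant real-analytic function of $x_N$. This proves part 1.

By (18) and its analogue for $t=\infty$, we have $p\to0$ along every sequence with $u\to\infty$. This gives tightness.

Let $Q$ be a limit point, and let $u\to\infty$ through continuity points of $S_Q$. Choose $N=N(u)$ so that $\sigma_N\ge e^u$ and so that the restrictions to $\{R>u\}$ of $Q$ and of the output law are within $e^{-u}$ in bounded-Lipschitz distance. Theorem 1 applies with $\lambda=0$. Since $e^{-u}=o(p)$, its conclusions pass to $Q$. Right-continuity in $u$ covers the remaining thresholds.

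Finally, $H_\beta=H_1$ if and only if $h^{\beta-1}$ is constant. This proves part 2. ∎

*Corollary 3.* By the subsequence principle, we may assume that the estimates converge almost surely. The matched sampler has temperature $v\widehat\alpha_Q/\widehat\alpha_P\to1$, and its limiting depth is below one. Theorem 1 gives $\mathcal L(\Theta^\star)\Rightarrow H_1$.

The claim on $\{|x|\le u\}$ holds by construction, as does the identity
$$\widehat Q(|x|>tu,\ \hat x\in A)=\widehat\pi\,t^{-\widehat\alpha_P}\,\mathbb P(\Theta^\star\in A).$$
By (H), the corresponding probability under $P$ is asymptotic to $S_P(u)\,t^{-\alpha}H_1(A)$. The remaining claims follow. ∎
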